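# Limits of End-to-End Proportional Fairness in Random Access Networks with Silent Relays

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wang and Kar compute proportionally fair session rates in a multi-hop slotted Aloha network by solving a convex program. Their link rate expressions treat every relay as if it always had a packet. We ask how much better the same protocol, with fixed attempt probabilities, can do when an empty relay stays silent. We assume a general hearing graph of maximum degree $\Delta$, backlogged sources, and unlimited FIFO buffers that start empty.

We show that the largest possible gain in the geometric mean of the session rates is $\Theta(\Delta)$. We then show that almost none of this gain can be secured by an algorithm. For every large $\Delta$, even with routes of at most four hops, no algorithm of any running time can approximate the optimum within a factor $c\Delta/\log^2\Delta$, or find attempt probabilities that come that close. Here $c>0$ is an absolute constant. A factor $O(\Delta)$ is attainable on such routes by convex programming. On node-disjoint routes the solution of Wang and Kar is itself within $e(\Delta+1)$ of the optimum, and the factor $c\Delta/\log^2\Delta$ is PSPACE-hard.

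**Categories and Subject Descriptors:** C.2.1 [Computer-Communication Networks]: Wireless communication

**General Terms:** Theory

**Keywords:** Proportional fairness, random access, multi-hop network, inapproximability

## 1. INTRODUCTION

Rate control in a random access network has to choose attempt probabilities along with session rates. Wang and Kar [1] formulated this choice, for proportional fairness, as an optimization problem $\mathbf P$. They showed that $\mathbf P$ becomes convex after a change of variables, and gave distributed algorithms for it.

The constraints of $\mathbf P$ assume that nodes transmit independently. This is exact for backlogged single-hop sessions. It is also exact for relays that send dummy packets when they have nothing to forward. Without dummy packets, a relay transmits only after it has received, and it receives only when its other neighbors are silent. The buffers therefore correlate the transmissions.

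The effect can be large. Take $k\ge3$ two-hop sessions whose relays all hear one another. If the relays' attempt probabilities sum to $q$, the geometric mean rate allowed by $\mathbf P$ is at most $\min\{q/k,e^{-q}\}\le(\ln k)/k$. Now drop the dummy packets and set every probability to 1. Whatever their initial contents, the relays drain. After that they all receive in one slot and all forward in the next, so every session gets rate $1/2$.

This paper answers two questions raised by the example. The first is how far the optimum of $\mathbf P$ can be exceeded. No protocol gains more than a factor $e(\Delta+1)$, and plain Aloha can gain $e(\Delta-2)/3$.

The second question is whether a more faithful optimization could collect this gain. Our main result is that it could not. For routes of at most four hops, the best approximation factor that any algorithm can guarantee lies between $\Omega(\Delta/\log^2\Delta)$ and $O(\Delta)$.

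The difficulty is that the attempt probabilities are decision variables. A network that simulates a computation at one parameter vector proves nothing about the optimum, since the optimizer may detune the simulation, perhaps by an extremely small amount. Our main tool is an amplifier that turns any such detuning into a throughput collapse of almost all sessions. It works however its own probabilities are chosen.

Section 2 reviews earlier work and Section 3 gives the model. Section 4 bounds the gain, and Section 5 presents the hardness results. Section 6 compares the bounds and Section 7 concludes. The proofs are in the appendix.

## 2. RELATED WORK

Kar *et al.* [2] solved proportional fairness for single-hop Aloha flows. The end-to-end problem of [1] was also studied by Lee *et al.* [3] and by Gupta and Stolyar [4]. These works use the saturated link rates, and so optimize over the same rate region.

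Aloha with real queues has mostly been studied in one collision domain, beginning with Tsybakov and Mikhailov [5]. Bordenave *et al.* [6] show that, for many users with independent arrivals, the saturated region is asymptotically the true one. Theorem 2 shows that with relays the two can differ by a factor of order $\Delta$. Takagi and Kleinrock [7] analyze buffered multi-hop Aloha through Markov models. Barcelo *et al.* [8] outperform proportionally fair Aloha on small multi-hop networks, but they change the protocol so that it learns a schedule.

The closest hardness results are those of Gamarnik [9] and Gamarnik and Katz [10]. They prove that the stability of a queueing network under a *given* priority policy is undecidable, and the idea of using buffers as the memory of a machine is theirs. Papadimitriou and Tsitsiklis [11] prove intractability for state-dependent control of closed networks. In contrast, our lower bound concerns the *optimum over all parameters* of a fixed randomized protocol, and its gap nearly matches an approximation algorithm.

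We borrow several other ideas. Comparison with a system that sends dummy packets follows Rao and Ephremides [12]. Loading FIFO links to a fraction $1/H$, on routes of $H$ hops, follows Charny and Le Boudec [13]. That an Aloha backlog can sustain itself goes back at least to Kleinrock and Lam [14]. Dual-rail logic and the interleaving of computations in a pipeline are standard circuit techniques.

## 3. FORMULATION

### 3.1 System Model

The hearing graph and the collision rule are those of [1]. The graph is undirected, its maximum degree is $\Delta$, and $K_j$ is the set of neighbors of node $j$. Each session $s\in S$ follows a fixed simple path of at most $H$ hops, and $S(l)$ is the set of sessions using link $l$. Slots are numbered $0,1,\dots$. A packet sent on $(i,j)$ is received exactly when every node of $K_j\cup\{j\}\setminus\{i\}$ is silent.

There are two kinds of *senders*:

- Each session has a *source* at its first node, which is never empty.
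- Each link that carries packets in transit has an unlimited FIFO *buffer* at its tail, which is initially empty.

Sender $\alpha$ has a fixed attempt probability $p_\alpha$. The probabilities at node $i$ sum to $P_i\le1$. In each slot, each node independently picks its sender $\alpha$ with probability $p_\alpha$, or picks none.

If the picked sender has a packet, the node transmits the first one. Otherwise it is silent. A packet that collides stays where it was, and a received packet can be forwarded from the next slot on.

### 3.2 Link Rate Expressions

If no sender were ever empty, link $l=(i,j)$ with attempt probability $p_l$ would have rate
$$c_l(\mathbf p)=p_l\prod_{m\in K_j\cup\{j\}\setminus\{i\}}(1-P_m).\tag{1}$$
The problem of [1] is
$$\mathbf P:\qquad \max_{\mathbf y,\mathbf p}\ \sum_s\log y_s\quad\text{s.t.}\quad\sum_{s\in S(l)}y_s\le c_l(\mathbf p)\ \ \forall l.$$
Let $W_P$ be the geometric mean of its optimal rates.

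We also use a relaxation that ignores interference. Let $W_L$ be the largest geometric mean of rates $y_s\ge 0$ that satisfy
$$\sum_{l\text{ leaving }i}\ \sum_{s\in S(l)}y_s\le1\qquad\text{for every node }i.\tag{2}$$

### 3.3 Problem Statement

Let $D_s(T)$ count the packets of $s$ delivered before slot $T$. Define
$$Y_s=\liminf_{T\to\infty}\frac{D_s(T)}T,\qquad W(\mathbf p)=\Big(\prod_sY_s\Big)^{1/|S|},\qquad W_A=\sup_{\mathbf p}\ \mathbb E\,W(\mathbf p).$$
Thus $W_A$ is the proportionally fair optimum of Aloha with silent relays. A factor $K$ in the geometric mean corresponds to a utility of $\log K$ per session.

An algorithm *approximates the optimum within $K$* if, for every network, it returns a rational $w$ with $w\le W_A\le Kw$. It *finds a solution within $K$* if it returns a rational vector $\mathbf p$ with $\mathbb E\,W(\mathbf p)\ge W_A/K$.

## 4. GAIN OVER THE CONVEX PROGRAM

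### 4.1 Guarantees

**THEOREM 1.** *The following hold in every network.*

*(a) The throughputs of any protocol that forwards at most one packet per node and slot along the routes satisfy (2). Moreover, $W_A\le W_L\le e(\Delta+1)W_P$.*

*(b) If no two sessions share a link, the optimal probabilities of $\mathbf P$ give $W(\mathbf p)\ge W_P$ almost surely.*

*(c) From any positive $\mathbf y$ satisfying (2) one obtains explicit probabilities for which, almost surely, $Y_s\ge y_s/(45H(\Delta+1))$ for all $s$.*

Maximizing $\sum_s\log y_s$ under (2) is a convex program. So by (a) and (c), one can both approximate the optimum and find a solution within $O(H\Delta)$.

### 4.2 A Matching Example

**THEOREM 2.** *For every $\Delta\ge3$ there is a network of maximum degree $\Delta$, with node-disjoint routes of at most four hops, in which $W_A\ge\frac e3(\Delta-2)W_P$.*

In the worst case, therefore, omitting dummy packets gains as much as centralized scheduling does, up to a constant factor.

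## 5. HARDNESS OF ATTAINING THE GAIN

### 5.1 Solution Approach

We reduce from *2-tag systems*. Such a system consists of an initial word and a production word for some of the letters. A step deletes the first two letters of the current word and appends the production of the first. The system halts when no step is possible. Whether a given 2-tag system halts is undecidable [15].

Our network has three parts.

1. A *controller* is built from three-hop sessions. With all their probabilities equal to 1, collisions at their sinks evaluate a circuit.
2. A *memory* is a single link shared by two sessions. The order of their packets in its buffer stores the word. If the tag system halts, these sessions starve.
3. An *amplifier* contains almost all the sessions. Each of them gets rate $1/3$ when they move in lockstep.

To avoid starvation when the tag system halts, the optimizer must lower some probability in the controller. Transmissions then occasionally fall in the wrong slot, and the amplifier loses its lockstep.

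### 5.2 Hardness Analysis

**THEOREM 3.** *There are absolute constants $C,c>0$ and $\Delta_0$ such that the following holds for every $\Delta\ge\Delta_0$. From a 2-tag system one can construct a network of degree at most $\Delta$, with routes of at most four hops, such that:*

*(a) if the system runs forever, some $\mathbf p$ with entries in $\{\frac12,1\}$ gives $W(\mathbf p)\ge\frac14$ almost surely;*

*(b) if it halts, every $\mathbf p$ gives $W(\mathbf p)\le C\log^2\Delta/\Delta$ almost surely.*

*On networks of this degree and route length, no algorithm approximates the optimum, or finds a solution, within $c\Delta/\log^2\Delta$.*

Theorem 3 uses the FIFO order on one link. The next theorem does not depend on the queueing discipline.

**THEOREM 4.** *For every fixed $\Delta\ge\Delta_0$, both tasks are PSPACE-hard within $c\Delta/\log^2\Delta$ on networks of degree at most $\Delta$ with node-disjoint routes of at most four hops.*

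## 6. COMPARISON OF THE BOUNDS

Table 1 collects the results for routes of at most four hops.

**Table 1: Upper and Lower Bounds.**

| Quantity | Upper bound | Lower bound |
|---|---|---|
| Largest gain $W_A/W_P$ | $e(\Delta+1)$ | $e(\Delta-2)/3$ |
| Best factor of any algorithm | $O(\Delta)$ | $\Omega(\Delta/\log^2\Delta)$ |
| Best polynomial-time factor, disjoint routes | $O(\Delta)$, by solving $\mathbf P$ | $\Omega(\Delta/\log^2\Delta)$, unless P = PSPACE |

The first row says that $\mathbf P$ can be very pessimistic. The other rows say that no better model improves on the worst-case guarantee of convex programming by more than $O(\log^2\Delta)$.

The lower bounds use general hearing graphs, an error-free channel, an empty initial state, and probabilities that may equal 1. We count delivered packets and do not require stable buffers. The memory buffer may grow in Theorem 3(a). In the good solutions of Theorems 2 and 4, no buffer ever holds more than one packet.

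## 7. CONCLUSIONS

Silent relays let fixed-probability Aloha exceed the optimum of $\mathbf P$ by a factor $\Theta(\Delta)$. Yet no algorithm can in general distinguish networks with a constant geometric mean rate from those limited to $O(\log^2\Delta/\Delta)$. We leave open whether the factor $\log^2\Delta$ can be removed, and what happens for shorter routes or geometric hearing graphs.

## 8. REFERENCES

[1] X. Wang, K. Kar, "Cross-Layer Rate Control for End-to-End Proportional Fairness in Wireless Networks with Random Access", *Proc. ACM MobiHoc*, 2005.

[2] K. Kar, S. Sarkar, L. Tassiulas, "Achieving Proportionally Fair Rates using Local Information in Multi-hop Aloha Networks", *Proc. Allerton Conference*, 2003.

[3] J.-W. Lee, M. Chiang, A. R. Calderbank, "Jointly Optimal Congestion and Contention Control Based on Network Utility Maximization", *IEEE Communications Letters*, vol. 10, 2006.

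[4] P. Gupta, A. L. Stolyar, "Optimal Throughput Allocation in General Random-Access Networks", *Proc. CISS*, 2006.

[5] B. S. Tsybakov, V. A. Mikhailov, "Ergodicity of a Slotted ALOHA System", *Problems of Information Transmission*, vol. 15, 1979.

[6] C. Bordenave, D. McDonald, A. Proutiere, "Asymptotic Stability Region of Slotted-Aloha", arXiv:0809.5023.

[7] H. Takagi, L. Kleinrock, "Throughput-Delay Characteristics of Some Slotted-ALOHA Multihop Packet Radio Networks", *IEEE Transactions on Communications*, vol. 33, 1985.

[8] J. Barcelo *et al.*, "On the Distributed Construction of a Collision-Free Schedule in Multi-Hop Packet Radio Networks", arXiv:1206.4531.

[9] D. Gamarnik, "On Deciding Stability of Constrained Homogeneous Random Walks and Queueing Systems", *Mathematics of Operations Research*, vol. 27, 2002.

[10] D. Gamarnik, D. Katz, "On Deciding Stability of Multiclass Queueing Networks under Buffer Priority Scheduling Policies", *Annals of Applied Probability*, vol. 19, 2009.

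[11] C. H. Papadimitriou, J. N. Tsitsiklis, "The Complexity of Optimal Queuing Network Control", *Mathematics of Operations Research*, vol. 24, 1999.

[12] R. Rao, A. Ephremides, "On the Stability of Interacting Queues in a Multiple-Access System", *IEEE Transactions on Information Theory*, vol. 34, 1988.

[13] A. Charny, J.-Y. Le Boudec, "Delay Bounds in a Network with Aggregate Scheduling", *Proc. QofIS*, 2000.

[14] L. Kleinrock, S. S. Lam, "Packet Switching in a Multiaccess Broadcast Channel: Performance Evaluation", *IEEE Transactions on Communications*, vol. 23, 1975.

[15] J. Cocke, M. Minsky, "Universality of Tag Systems with P = 2", *Journal of the ACM*, vol. 11, 1964.

# APPENDIX

## A. PROOF OF THEOREM 1

Write $x_l=\sum_{s\in S(l)}y_s$. If every $P_m\le1/(\Delta+1)$, the product in (1) is at least $(1-\frac1{\Delta+1})^\Delta\ge1/e$.

(a) A node forwards at most $T$ packets in $T$ slots. This gives (2), and hence $W_A\le W_L$. If $\mathbf y$ satisfies (2), put $p_l=x_l/(\Delta+1)$. Then $\mathbf y/(e(\Delta+1))$ is feasible for $\mathbf P$.

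For (b) and (c), call a slot *good* for a sender on $(i,j)$ if that sender is picked and no node of $K_j\cup\{j\}\setminus\{i\}$ picks any sender. The good slots of a sender form a Bernoulli process, and a nonempty sender succeeds in each of them.

(b) On each hop of $s$, good slots have density at least the optimal rate $y_s$. Let $F_j(T)$ count the packets that cross hop $j$ before slot $T$. Then $F_1(T)\ge y_sT-o(T)$.

For $j>1$, let $t<T$ be the last slot at whose start the buffer of hop $j$ is empty. Then $F_j(T)$ is at least $F_{j-1}(t)$ plus the number of good slots in $(t,T)$. By induction, $F_j(T)\ge y_sT-o(T)$.

(c) Let $D=2(\Delta+1)$. Give the buffer of $l$ probability $x_l/D$, and the source of $s$ probability $y_s/(3HD)$. Then every $P_m\le1/(\Delta+1)$.

Almost surely, at most $(1+o(1))x_lT/(3HD)$ packets routed over $l$ leave their sources by time $T$. The buffer of $l$ has at least $(1-o(1))x_lT/(eHD)$ good slots in $(T,(1+1/H)T]$. Since $e<3$, for large $T$ every packet that has entered this buffer by time $T$ leaves it by $(1+1/H)T$.

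Hence every packet that leaves its source by $T$ is delivered by $eT$. The source of $s$ succeeds at rate at least $y_s/(3eHD)$. Therefore
$$Y_s\ge \frac{y_s}{3e^2HD}\ge \frac{y_s}{45H(\Delta+1)}.\qquad\square$$

## B. PROOF OF THEOREM 2

Let $k=\Delta-2$. Take a group of $k$ three-hop paths and a group of $k$ four-hop paths, all disjoint. Join every sink to the last relay of every path in the other group.

Set all probabilities to 1. The last relays of the first group then transmit in slots $2,5,8,\dots$, and those of the second in slots $3,6,9,\dots$. All these transmissions succeed, so $W_A\ge1/3$.

In $\mathbf P$, let $q_s$ be the probability of the last relay of $s$. Multiplying the constraints of the last hops gives
$$\prod_sy_s\le\prod_sq_s(1-q_s)^k\le(ek)^{-2k}.$$
Hence $W_P\le1/(ek)$. □

## C. PROOF OF THEOREM 3

### C.1 Conventions

Every node in the construction has at most one sender. Its *coin* in a slot is 1 if that sender is picked. The only edges are the route edges and those that we list. Sinks never transmit, apart from the node $v$ of Section C.4.

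A sender is *perfect* if its probability is 1, and a session is perfect if all its senders are. A perfect relay holds at most one packet, because it cannot receive while it transmits.

We may assume that all probabilities are positive, since otherwise $W(\mathbf p)=0$. Let $\Lambda$ be the event that every session delivers infinitely many packets. Outside $\Lambda$ we have $W(\mathbf p)=0$.

Let $\mathcal F_t$ be generated by the coins of the slots before $t$. Lévy's zero–one law gives the following principle.

$(\ast)$ *For an event $\Gamma$ and a constant $\eta>0$, $\Gamma$ holds almost surely on the event that $\Pr(\Gamma\mid\mathcal F_t)\ge\eta$ for infinitely many $t$.*

### C.2 Gates

A *cell* is a three-hop session whose relays $b,b'$ hear only their route neighbors and sinks that never transmit.

In a perfect cell, $b$ receives in slot 0 and transmits in slot 1. From slot 2 on, $b'$ transmits until it succeeds, and meanwhile it blocks reception at $b$. After a delivery in slot $t$, both relays are silent in slot $t+1$, $b$ transmits in slot $t+2$, and $b'$ transmits again from slot $t+3$.

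A *gate* consists of four cells $M,M',X,Z$. When they are perfect, they behave as follows.

| Cell | Its sink also hears | Consequence |
|---|---|---|
| $M$ | nothing | $b$ transmits in slots $\equiv1$, and $b'$ in slots $\equiv2 \pmod 3$ |
| $M'$ | both relays of $M$ | $b'$ transmits in slots $2,3,6,9,\dots$ |
| $X$ | $b$ of $M$, $b'$ of $M'$, and the inputs | can deliver only in slots $3\tau+2$, $\tau\ge1$ |
| $Z$ | both relays of $M$, and $b'$ of $X$ | can deliver only in slots $3\tau+3$, $\tau\ge0$ |

The cells $X$ and $Z$ attempt a delivery in every slot listed for them. Let $z(\tau)=1$ if $Z$ delivers in slot $3\tau+3$, and $z(\tau)=0$ otherwise. We call this the value of the gate at *step* $\tau$.

**LEMMA 1.** *Suppose that all cells are perfect. Then every gate has $z(0)=0$. For $\tau\ge1$, a gate can be wired so that $z(\tau)$ is any prescribed conjunction of values and negated values of gates at step $\tau-1$. It can instead be wired as a sensor, which is 1 when a prescribed node is silent in slot $3\tau+2$, or alternatively in slot $3\tau+3$. No first relay of a cell transmits in a slot divisible by 3.*

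PROOF. The relay $b'$ of $X$ is silent in slot $3\tau+3$ exactly when $X$ delivered in slot $3\tau+2$. So $Z$ copies $X$, and $z(0)=0$.

In slot $3\tau+2$, the relay $b$ of $Z$ transmits exactly when $z(\tau-1)=1$, and its relay $b'$ transmits exactly when $z(\tau-1)=0$. Joining one of these relays to the sink of another gate's $X$ imposes the corresponding literal.

A sensor joins the prescribed node to the sink of $X$ or of $Z$. Finally, first relays transmit only in slot 1 and two slots after a delivery, and deliveries occur only in slots $\equiv0,2\pmod 3$. □

Each cell of a gate has throughput at least one third of the lower frequency of the steps with $z=1$. We must therefore make every gate take the value 1 regularly.

### C.3 The Controller

Consider a finite automaton with at most seven input bits and three output bits, whose transition and output functions are given by a circuit. Each input is supplied by a sensor.

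**LEMMA 2.** *In polynomial time one can construct an integer $d\ge4$ and a network of gates, with absolutely bounded fan-in and fan-out, that runs the automaton when all cells are perfect. In round $r\ge0$ it reads the sensors at step $dr+2$. Its output gates show the resulting outputs at step $d(r+1)+1$, and are 0 at all other steps.*

*Each sensor has two input gates, one per reading, and each of these is 1 once in every round with that reading. All gates other than sensors, input gates and output gates are 1 with lower frequency at least $1/d$.*

PROOF. Let $\top$ be the empty conjunction, which is 0 at step 0 and 1 afterwards. Each use of $\top$ gets its own copy. Define clock gates by
$$\kappa_1=\neg\kappa_d\wedge\top,\qquad\kappa_2=\neg\kappa_1\wedge\top,\qquad\kappa_j=\kappa_{j-1}\quad(3\le j\le d),$$
where the right sides refer to the previous step. For $\tau\ge1$, the gate $\kappa_1$ is 0 exactly when $\tau\equiv1\pmod d$. For $j\ge2$, the gate $\kappa_j$ is 1 exactly when $\tau\equiv j$.

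An input gate is the conjunction of $\kappa_2$ with a sensor or its negation. It vanishes unless $\tau\equiv3$.

Represent every bit of the circuit by two rails, carrying the bit and its complement. Negation swaps the rails, and a conjunction takes two layers of NOR gates. With copying trees and padding, we obtain a ring of $d$ layers of NOR gates with bounded fan-in and fan-out. Every gate in it has at least one input in the preceding layer.

Layer 1 holds the state, to which we add a constant bit. Each input gate enters layer 4 through a NOR with a rail that carries the constant 0. An output gate is the conjunction of $\kappa_d$ with a gate of layer $d$. The gates of layer 1 whose initial value should be 0 get the extra conjunct $\top$.

Layer $j$ then carries the computation at the steps $\tau\equiv j\pmod d$. At every other step $\tau\ge1$, induction on $\tau$ shows that a gate of layer $j$ is 1 exactly when $\tau$ is odd. So each ring gate is 1 with lower frequency at least $1/4$. □

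Put $\sigma_r=3(dr+2)+2$. In round $r$, each sensor observes slot $\sigma_r$ or slot $\sigma_r+1$.

### C.4 The Memory

Add two sessions
$$s_0:\ a_0\to h\to g_0\to u\to v,\qquad s_1:\ a_1\to g_1\to u\to v\to w.$$
A packet of $s_i$ in the buffer of $(u,v)$ represents the bit $i$.

Add three two-hop sessions, called *valves*. Their relays $J_0,J_1,J_2$ are joined to $g_0,g_1,v$ respectively, and we say that they *guard* these nodes. The sink of each valve hears both relays of the cell $Z$ of its own output gate.

After slot 0, those two relays are both silent only in the slots $3\tau+4$ with $z(\tau)=1$. So the relay of a perfect valve transmits in every slot from 1 on, with one exception. If the controller *opens* it for round $r$, it is silent in slot $\sigma_r$. It reloads in that slot, provided that the guarded node is silent.

The controller senses $J_0,J_1,J_2,u$ in slot $\sigma_r$, and $g_0,g_1,v$ in slot $\sigma_r+1$. It opens valves only in odd rounds, and performs one operation at a time.

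- *Push $i$.* Open $J_i$ in successive odd rounds until $g_i$ is heard. Then wait for a round in which $g_i$ is silent.
- *Pop.* Open $J_2$ in successive odd rounds until $u$ is heard in such a round. The popped bit is 1 exactly when $v$ is heard in that round.

The controller begins by pushing 0 and popping until it sees a 0. It then pushes the initial word, coding the $j$th letter as $1^j0$ with $j\ge1$. From then on it repeatedly pops two letters and pushes the production of the first.

It *stops*, and never again opens a valve, in three cases:

1. the required production does not exist;
2. a valve relay is silent in an even round;
3. in an even round $r\ge2$, one of $g_0,g_1,v$ is heard although it was silent in round $r-1$.

**LEMMA 3.** *Suppose that all cells are perfect.*

*(a) If the tag system halts, then $\Pr(\Lambda)=0$, whatever the other probabilities are.*

*(b) Suppose that it runs forever, that $u$ has probability $1/2$, and that all other senders are perfect. Then almost surely every session built so far has throughput at least a computable $\gamma>0$.*

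PROOF. If the controller stops, the cells of the output gates starve and $\Lambda$ fails. Call $g_0,g_1,v$ and the senders of the valves *critical*.

*An imperfect critical sender.* Each of the following events forces a stop, and has conditional probability bounded below.

- An imperfect valve relay is silent when next sensed in an even round.
- The perfect relay of a valve has just delivered, and its imperfect source stays silent for three rounds.
- An imperfect node among $g_0,g_1,v$ holds a packet. It stays silent through the next odd round, and first transmits when sensed in the following even round.

On $\Lambda$ the relevant opportunity arises infinitely often. By $(\ast)$, $\Pr(\Lambda)=0$.

*Perfect critical senders.* The node $g_1$ may receive a packet in slot 0, in which case it passes the packet to $u$ in slot 1. The controller's opening sequence removes this stray bit.

After slot 0, the nodes $g_0,g_1,v$ can receive only at an opening of their valves. We check by induction that all three are empty at each opening, so that the opened valve reloads at once.

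At an opening of $J_i$ with $i\in\{0,1\}$, the node $g_i$ receives at most one packet. If it receives one, it transmits from slot $\sigma_r+1$ until $u$ has taken it. So a completed push appends exactly one bit $i$, and leaves $g_i$ empty.

At an opening of $J_2$, the node $v$ receives the first packet of $u$ exactly when $u$ transmits. It forwards that packet in the next slot exactly when the packet belongs to $s_1$, and this transmission succeeds. So pops are correct and leave $v$ empty.

Stopping cases 2 and 3 never occur, and each operation either is executed correctly or waits forever. If the tag system halts, only finitely many bits are pushed, and $\Lambda$ fails. This proves (a).

*Proof of (b).* The relay $h$ is loaded at each opening of $J_0$, since it reloads as soon as $g_0$ is silent. So an opening for a push loads $g_i$ whenever $u$ is silent, and $g_i$ unloads in the next slot in which $u$ is silent. A pop attempt succeeds whenever the coin of $u$ is 1, since the buffer is then nonempty. The number of rounds per operation therefore has a uniform geometric tail, conditionally on the past.

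A tag step takes a computably bounded number of operations, and pops both a 0 and a 1. By the strong law, pops of each bit have a computable positive lower rate. So do pushes, since every popped bit but one was pushed.

These four kinds of operation open every valve and make every sensor show both readings. Together with Lemma 2, this bounds the throughput of every session from below. □

### C.5 The Amplifier

Let $k=\lfloor(\Delta-4)/2\rfloor$. A *block* consists of $k$ disjoint four-hop sessions, each with relays $b_1,b_2,b_3$. In a cell or a block session, the *watched* relays are all relays but the last.

Number the cells, and take blocks $B_1,\dots,B_R$, where $R$ is large and will be fixed in Section C.6. Every sink of $B_j$ hears the watched relays of:

- every session of $B_j$, including its own;
- one fixed session of $B_{j-1}$, if $j>1$;
- the $j$th cell, if there is one.

A block is *exposed* if one of the outside sessions that it watches is imperfect.

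For a block session $s$, let $p_0,\dots,p_3$ and $\xi_0,\dots,\xi_3$ be the probabilities and coins of its source and relays. Put $\theta_s=\min_jp_j$. Its state $(Q_1,Q_2,Q_3)$ lists its buffer lengths at the start of a slot. The collision rule gives:

- the source succeeds when $\xi_0=1$ and $b_1,b_2$ are silent;
- a transmission of $b_1$ succeeds when $b_2,b_3$ are silent;
- a transmission of $b_2$ succeeds when $b_3$ is silent.

The session is *quiet* in a slot if $b_1,b_2$ are both silent. A slot is *clear* for a block if all its sessions are quiet. A block delivers packets only in clear slots.

A session is *congested* if $Q_1+Q_2+Q_3\ge2$. A block is *jammed* if all its sessions are congested and have $Q_1+Q_2\ge1$.

**LEMMA 4.** *An imperfect cell or block session has a set of "ready" states with two properties. Almost surely on $\Lambda$, it is ready infinitely often. If it is ready at time $t$, then for each residue modulo 3, some positive-probability choice of its own coins in $[t,t+6]$ makes a watched relay transmit in a slot of $[t+1,t+6]$ with that residue.*

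PROOF. *Case 1: a watched relay is imperfect.* The session is ready when that relay is nonempty. The relay waits for the desired slot and then transmits.

*Case 2: the watched relays are perfect and the last relay is not.* The session is always ready. The watched relays together hold at most one packet. Keep the source on and the last relay silent.

In a cell, the first relay then transmits in every second slot, which covers all residues. In a block session, $b_1$ and $b_2$ transmit with period 3 and cover two residues. For the third, wait until $b_3$ has a packet, and let it transmit once together with $b_2$. Then $b_2$ repeats in the next slot, which has the missing residue.

*Case 3: only the source is imperfect.* The session is ready when its relays are empty. The source waits, and transmits just before the desired slot.

It remains to see that this state recurs. In a delivery slot, the delivered packet is the only one held by the relays. The source's coins in successive delivery slots are independent, and each is 0 with probability $1-p_0>0$. So on $\Lambda$ the relays are almost surely all empty infinitely often. □

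**LEMMA 5.** *Whether a block session is quiet in slot $t$ depends only on its state at $t-1$ and its own coins in slots $t-1$ and $t$. Suppose that it is congested at $t-1$.*

*(a) If its coins in slot $t-1$ are all 1, then at time $t$ it is congested and has $Q_1+Q_2\ge1$.*

*(b) If $p_1>1/32$, then given $\mathcal F_{t-1}$ it is quiet in slot $t$ with probability at most $1-\theta_s/32$.*

PROOF. Other sessions affect only the departures from $b_3$, which gives the first claim. When all its coins are 1, a delivery is accompanied by a success of the source, so congestion persists. For the remaining claims, consider the state at $t-1$.

- If $Q_1=Q_2=0$, then $\xi_0=1$ loads $b_1$. So $b_1$ transmits in slot $t$ with probability $p_0p_1$, which is at least $\theta_s/32$ in (b).
- If $Q_1\ge1$ or $Q_2\ge2$, then $Q_1+Q_2\ge1$ at time $t$ in any case. A watched relay then transmits with probability at least $\theta_s$.
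- Otherwise $Q_1=0$, $Q_2=1$ and $Q_3\ge1$. Then $b_2$ keeps its packet if $\xi_2=0$ or $\xi_3=1$. It transmits in slot $t$ with probability at least $p_2\max\{1-p_2,p_3\}\ge\theta_s/2$. □

**LEMMA 6.** *For an exposed block there is an $\eta>0$, depending on $\mathbf p$, such that almost surely on $\Lambda$, for infinitely many $t$,*
$$\Pr(\text{the block is jammed at }t+13\mid\mathcal F_t)\ge\eta.$$

PROOF. Let the imperfect outside session be ready at $t$. Set all coins of the block to 1 in $[t,t+12]$.

Fix a session $s$ of the block. While it is not congested, from time $t+1$ on it runs through the cycle
$$(1,0,0)\to(0,1,0)\to(0,0,1)\to(1,0,0).$$
Its delivery attempts fall in one residue class modulo 3, determined by its state at $t$. A failed attempt leads to the congested state $(1,0,1)$. Lemma 4 supplies a collision in that class, so $s$ is congested by time $t+7$.

By Lemma 5(a), no slot in $[t+8,t+12]$ is clear. Every session is therefore congested by time $t+12$, and the block is jammed at $t+13$. We have prescribed boundedly many coins, each to a value of positive probability. □

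The next lemma is the core of the proof. It makes no assumption on the probabilities inside the block.

**LEMMA 7.** *Let $k$ exceed a suitable absolute constant, and put $\beta=700\ln^2k/k$. Almost surely on $\Lambda$, the geometric mean of the throughputs in an exposed block is at most $\beta$.*

PROOF. Almost surely $Y_s\le\theta_s$. Divide the sessions with $\theta_s\ge1/k$ into at most $\log_2k$ classes. The *fast* class has $p_1>1/32$. For each power of two $\ell$ with $32\le\ell\le k$, class $\ell$ has $1/(2\ell)<p_1\le1/\ell$.

If every class has $\sum\theta_s\le480\ln k$, then the sum over the block is at most $700\ln^2k$. The inequality of arithmetic and geometric means then finishes the proof.

Otherwise fix a class $\mathcal C$ with
$$\sum_{s\in\mathcal C}\theta_s>480\ln k.\tag{3}$$
We show that the clear slots have upper density at most $3k^{-2}$. This bounds every throughput in the block by $3k^{-2}\le\beta$.

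***Case 1: $\mathcal C$ is the fast class.*** Condition on $\mathcal F_{t_0}$, and suppose that the block is jammed at $t_0$. We show that the density bound holds with probability at least $1/2$. Lemma 6 and $(\ast)$ then give it almost surely on $\Lambda$.

Slot $t_0$ is clear with probability at most $\prod_{\mathcal C}(1-\theta_s)\le k^{-10}$. Let $T$ be the first time after $t_0$ at which some session of $\mathcal C$ is not congested.

Fix $s\in\mathcal C$, and let $t_1<t_2<\cdots$ be its quiet slots after $t_0$. Call an index $i$ *bad* if $t_i$ exists, $t_i\le T$, and $t_i$ is clear.

The event $\{t_i=t\le T\}$ is determined by $\mathcal F_{t-1}$ and the coins of $s$ in slots $t-1,t$. On this event all of $\mathcal C$ is congested at $t-1$. By Lemma 5 and (3), the other sessions of $\mathcal C$ are all quiet in slot $t$ with conditional probability at most
$$\exp\big(-(480\ln k-1)/32\big)\le k^{-10}.$$

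On $\{t_i=t\}$, the badness of all indices up to $i-2$ is determined by $\mathcal F_{t-1}$. Any $j$ indices include $\lceil j/2\rceil$ that are pairwise at least 2 apart. So $j$ given indices are all bad with probability at most $k^{-5j}$, and
$$\Pr(\text{at least }j\text{ of the first }jk^2\text{ indices are bad})\le\binom{jk^2}{j}k^{-5j}\le(ek^{-3})^j.\tag{4}$$

The source coins $\xi_0(t_i)$ are independent with mean $p_0\ge1/k$. If there are only finitely many $t_i$, extend the sequence with fresh coins. The Chernoff bound gives
$$\Pr(\text{fewer than }j\text{ of the first }jk^2\text{ of these coins are }1)\le e^{-jk/8}.\tag{5}$$

Sum (4) and (5) over $j\ge1$ and $s\in\mathcal C$. For large $k$, with probability at least $1/2$, none of these events occurs and slot $t_0$ is not clear. Assume this from now on.

Suppose that $T<\infty$, and let $s\in\mathcal C$ be uncongested at $T$. Let $j$ be the number of clear slots in $(t_0,T)$. Then $j\ge1$, and $s$ has delivered at most $j$ packets since $t_0$.

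The last of these clear slots is the $j$th bad index of $s$, so it comes after $jk^2$ quiet slots of $s$. In those slots the source of $s$ succeeded at least $j$ times. Thus $s$ holds at least as many packets at $T$ as at $t_0$, a contradiction.

Hence $T=\infty$, and the $j$th clear slot after $t_0$ comes after $t_0+jk^2$. The clear slots have upper density at most $k^{-2}$.

***Case 2: $\mathcal C$ is class $\ell$.*** We first prove an estimate for a single session.

*Claim. Let $p_1\le1/32$ and $p_2>1/2$. Start a session at time 0 with $Q_2=0$, and suppress all its deliveries. Then $\Pr(Q_2(T)=0)\ge1/2$ for every fixed $T$.*

Suppose first that $Q_3\ge1$ initially. Then $Q_2$ changes only in slots with $\xi_3=0$. Condition on the coins $\xi_3$, and put $\psi=2^{Q_2}-1$.

In such a slot, if $Q_2=0$, the expected new value of $\psi$ is at most $p_1$. If $Q_2\ge1$, then $2^{Q_2}$ is multiplied in expectation by at most
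$$p_2/2+(1-p_2)(1+p_1)\le7/8.$$
In both cases the expected new value of $\psi$ is at most $\frac78\psi+p_1$. Hence $\Pr(Q_2\ge1)\le\mathbb E\psi\le8p_1$ at all times.

Now suppose that $Q_3=0$ initially. Let $\nu$ be the first slot in which $b_2$ transmits, and note that this transmission succeeds.

- The event $\{\nu\ge T,\ Q_2(T)\ge1\}$ needs a slot with $\xi_1=1$, followed by $\xi_2=0$ in all later slots before $T$. Its probability is at most $\sum_{j\ge0}p_12^{-j}=2p_1$.
- The event $\{Q_2(\nu+1)\ge1\}$ needs a slot with $\xi_1=1$ strictly between the first arrival at $b_2$ and the next slot with $\xi_2=1$. Its probability is at most $\sum_{j\ge1}p_12^{-j}=p_1$.
- If $\nu<T$ and $Q_2(\nu+1)=0$, the previous bound applies from time $\nu+1$.

The total is at most $11p_1<1/2$, which proves the claim.

For $t'<t-\ell$, let $A(t',t)$ be the event that $t'$ and $t$ are clear and no slot of $(t',t-\ell)$ is clear. We show that
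$$\Pr\big(A(t',t)\mid\mathcal F_{t'}\big)\le\prod_{s\in\mathcal C}(1-\theta_s/48)\le k^{-10}.\tag{6}$$

Let $\mathcal C'$ contain the sessions of $\mathcal C$ with $p_2>1/2$ and $Q_2(t')\ge1$. Slot $t'$ is clear with probability at most $2^{-|\mathcal C'|}$, which accounts for their factors in (6). Now condition on $\mathcal F_{t'+1}$, with $t'$ clear, and let $I=[t-\ell,t-1]$.

For $s\in\mathcal C\setminus\mathcal C'$, let $G_s$ be the event that $\xi_1=0$ throughout $I$, that $\xi_1(t)=1$, and that $\xi_0=1$ in some slot of $I$. If $p_2\le1/2$, require also $\xi_2=0$ in that slot. Then
$$\Pr(G_s)\ge(1-1/\ell)^\ell\,p_1\,(1-e^{-\ell p_0/2})\ge\frac{p_1\min\{1,\ell p_0\}}{12}\ge\frac{\theta_s}{24}.$$

If $p_2\le1/2$, then on $G_s$ the relay $b_1$ receives a packet during $I$ and transmits in slot $t$. So $G_s$ excludes $A(t',t)$.

If $p_2>1/2$, then $Q_2(t'+1)=0$. Run a copy of $s$ from time $t'+1$, with the same coins and with deliveries suppressed. Intersect $G_s$ with the event that the copy has $Q_2(t-\ell)=0$. The two events involve different slots, so by the claim the intersection has probability at least $\theta_s/48$.

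On $A(t',t)$, the session agrees with its copy up to time $t-\ell$. On the intersection, $b_2$ is then empty throughout $I$, so $b_1$ is loaded and transmits in slot $t$. Thus the intersection excludes $A(t',t)$ too.

These excluding events involve the coins of different sessions, so they are conditionally independent. This proves (6).

Finally, divide the clear slots $t$ into two kinds.

- *No slot of $[t-k^3,t-\ell)$ is clear.* Among $k^3$ consecutive slots, any two of this kind are at most $\ell$ apart. Their upper density is therefore at most $(\ell+1)/k^3\le2k^{-2}$.
- *Some $A(t',t)$ with $t'\ge t-k^3$ holds.* This event lies in $\mathcal F_{t+1}$. By (6), its probability given $\mathcal F_{t-k^3}$ is at most $k^{-7}$. Apply the strong law for bounded martingale differences on each residue class modulo $k^3+1$. Almost surely these slots have upper density at most $k^{-7}$.

The two densities sum to at most $3k^{-2}$. □

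### C.6 Completion of the Proof

The network has degree at most $\max\{2k+4,\,k+O(1)\}\le\Delta$, and its routes have at most four hops. Let $\mu$ be the number of sessions outside the blocks. Choose $R>\mu$, computably, so large that
$$\gamma^{\mu/(\mu+Rk)}\ge3/4\qquad\text{and}\qquad\beta^{(R-\mu)k/(\mu+Rk)}\le2\beta.\tag{7}$$

*If some cell is imperfect, then $W(\mathbf p)\le2\beta$ almost surely.* This holds whether or not the tag system halts. To prove it, we may assume that $\Pr(\Lambda)>0$.

If the $j$th cell is imperfect, then $B_j$ is exposed. By Lemma 6 and $(\ast)$, it becomes jammed almost surely on $\Lambda$. By Lemma 5(a), a perfect session of a jammed block is never quiet again, and so never delivers again. Hence every session of $B_j$ is imperfect, and $B_{j+1}$ is exposed.

By induction, the last $R-\mu$ blocks are all exposed. Since every throughput is at most 1, Lemma 7 and (7) give $W(\mathbf p)\le2\beta$.

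*Proof of (a).* Use the probabilities of Lemma 3(b), and make the blocks perfect. In each block session, $b_1,b_2,b_3$ transmit in the slots $\equiv1,2,0\pmod3$ respectively. By Lemma 1, no watched relay transmits in a slot divisible by 3. So every block session has throughput $1/3$. Lemma 3(b) and (7) give $W(\mathbf p)\ge1/4$.

*Proof of (b).* If all cells are perfect, then $W(\mathbf p)=0$ almost surely, by Lemma 3(a). Otherwise $W(\mathbf p)\le2\beta=O(\log^2\Delta/\Delta)$.

*The algorithmic claims.* Choose $c$ so that $K=c\Delta/\log^2\Delta$ satisfies $K<1/(8\beta)$. An approximation of $W_A$ within $K$ separates (a) from (b), and so decides halting.

Now suppose that an algorithm returns $\mathbf p$ with $\mathbb E\,W(\mathbf p)\ge W_A/K$.

- If the tag system runs forever, then $\mathbb E\,W(\mathbf p)>2\beta$, so all cells are perfect.
- If it halts, then $\mathbb E\,W(\mathbf p)>0$, because $W_A>0$ by Theorem 1(c). By Lemma 3(a), some cell is imperfect.

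Inspecting $\mathbf p$ therefore decides halting. □

## D. PROOF OF THEOREM 4

Fix a deterministic polynomial-space machine with a PSPACE-complete language, and an input to it. Apply Lemma 2 to an automaton without sensors whose state is the machine's configuration. Its single output is 1 in every round until the machine accepts, and 0 afterwards. Omit the memory and the valves, and attach the amplifier as before. All routes are now node-disjoint.

Suppose that all cells are perfect. If the machine never accepts, every cell has throughput at least $\gamma=1/(3d)$. If it accepts, the cell $Z$ of the output gate starves, and $\Pr(\Lambda)=0$.

These two facts replace Lemma 3, and Section C.6 applies unchanged. For fixed $\Delta$, the conditions (7) hold with $R=O(\mu\log d)$, so the construction takes polynomial time. Either task therefore decides whether the machine accepts. □
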